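# A short proof of the CheapSVRG convergence theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** CheapSVRG is a variant of the Stochastic Variance-Reduced Gradient (SVRG) method that estimates the full gradient from a subsample. Shah, Asteris, Kyrillidis and Sanghavi bound its expected error by a geometrically decaying term plus a constant. Their argument uses second-moment estimates and two nested recursions.

We prove their theorem, with the same constants, by one chain of three elementary inequalities. The proof gives a stronger conclusion: from the first epoch on, the geometric term can be deleted and the constant reduced. It also yields their complexity and mini-batch theorems.

## 1 Introduction

Consider the finite-sum problem

$$
\min_{\mathbf w\in\mathbb R^p} F(\mathbf w):=\frac1n\sum_{i=1}^n f_i(\mathbf w), \tag{1}
$$

where the $f_i$ are differentiable and $F$ is strongly convex with minimizer $\mathbf w^\star$. SVRG [2] solves (1) in epochs, and each epoch starts with a pass over all $n$ components. CheapSVRG, introduced by Shah et al. [1], replaces that pass by a sample of size $s$. The main theorem of [1] says that the output after $T$ epochs satisfies

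$$
\mathbb E\big[F(\widetilde{\mathbf w}_T)-F(\mathbf w^\star)\big]\le \rho^T\big(F(\widetilde{\mathbf w}_0)-F(\mathbf w^\star)\big)+\kappa
$$

for explicit $\rho<1$ and $\kappa$.

Subsampling biases the steps within an epoch. To control the bias, [1] assumes a bound $\xi$ on the gradients, and a bound $\zeta$ on the sum of the expected distances from the $K$ iterates of an epoch to $\mathbf w^\star$. Our observation is that these two bounds can be applied directly to the output. It is the average of the $K$ iterates, so its expected distance to $\mathbf w^\star$ is at most $\zeta/K$. Its expected error is then at most $\xi\zeta/K$, which is already below $\kappa$.

**Contributions.**

- (i) We prove the main theorem of [1] for its whole parameter range (Section 4.2). The proof has no auxiliary lemma, variance estimate or recursion.
- (ii) We obtain the sharper bound $\xi\zeta/K$, and show that it cannot be improved by a constant factor larger than $4$ (Section 5).
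- (iii) We deduce the other two theorems of [1] (Appendices A and B).

## 2 Related work

Johnson and Zhang [2] gave the standard analysis of SVRG. It bounds gradient differences by objective gaps, deduces a second-moment bound for the update, telescopes the squared distance to $\mathbf w^\star$ over an epoch, and iterates over epochs. The recent exposition [7] has the same four steps.

Babanezhad et al. [3, Proposition 1] extend that analysis to an inexact full gradient, assuming convex components and bounded iterates. Theirs is the closest work to [1], and the simplest earlier route we know to a bound of this form. Both [1] and [3] keep the four steps and add estimates for the gradient error. Our proof uses none of these steps.

Frostig et al. [4] and Lei and Jordan [5] analyze related subsampled methods, with random epoch lengths, without assuming bounded iterates. Their guarantees are different from the one considered here. Nguyen et al. [6] point out that a strongly convex function cannot have bounded gradients on all of $\mathbb R^p$. We account for this when stating the assumptions.

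Our one tool is a textbook fact: a bound on the gradient of a convex function bounds its increments (see, e.g., [8]). What we add is the observation that this fact suffices for the theorem of [1]. We have not found that observation in the literature.

## 3 The variance reduction scheme

The algorithm of [1] takes a point $\widetilde{\mathbf w}_0$, a step size $\eta>0$, and integers $1\le s\le n$, $K\ge1$ and $T\ge0$.

> **Algorithm 1 (CheapSVRG).** For $t=1,\dots,T$:
>
> 1. Draw a uniformly random set $\mathcal S_t\subseteq\{1,\dots,n\}$ of size $s$. Put $\widetilde{\boldsymbol\mu}_t=\frac1s\sum_{i\in\mathcal S_t}\nabla f_i(\widetilde{\mathbf w}_{t-1})$ and $\mathbf w_0=\widetilde{\mathbf w}_{t-1}$.
> 2. For $k=1,\dots,K-1$, draw a uniformly random index $i_k\in\{1,\dots,n\}$ and put
> $$\mathbf v_k=\nabla f_{i_k}(\mathbf w_{k-1})-\nabla f_{i_k}(\widetilde{\mathbf w}_{t-1})+\widetilde{\boldsymbol\mu}_t,\qquad \mathbf w_k=\mathbf w_{k-1}-\eta\mathbf v_k .$$
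> 3. Put $\widetilde{\mathbf w}_t=\frac1K\sum_{j=0}^{K-1}\mathbf w_j$.
>
> Return $\widetilde{\mathbf w}_T$.

All draws are independent. A run has finitely many possible outcomes, so every expectation below is finite.

## 4 Convergence analysis

**Notation.** Norms are Euclidean, and $\mathbb E$ averages over all draws. We write $\Delta(\mathbf w)=F(\mathbf w)-F(\mathbf w^\star)\ge0$.

**Assumptions.** We follow the numbering of [1]. The constants $L,\gamma,\xi,\zeta$ are positive.

**Assumption 1 (Smoothness).** For all $i,\mathbf w,\mathbf w'$,
$$f_i(\mathbf w)\le f_i(\mathbf w')+\nabla f_i(\mathbf w')^\top(\mathbf w-\mathbf w')+\tfrac L2\|\mathbf w-\mathbf w'\|^2 .$$

**Assumption 2 (Strong convexity).** For all $\mathbf w,\mathbf w'$,
$$F(\mathbf w)\ge F(\mathbf w')+\nabla F(\mathbf w')^\top(\mathbf w-\mathbf w')+\tfrac \gamma2\|\mathbf w-\mathbf w'\|^2 .$$

**Assumption 3 (Bounded gradients).** For every $i$, we have $\|\nabla f_i\|\le\xi$ on a set $\mathcal D$ that contains all points the algorithm can generate.

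**Assumption 4 (Bounded updates).** In each epoch, $\sum_{j=0}^{K-1}\mathbb E\|\mathbf w_j-\mathbf w^\star\|\le\zeta$.

The last two assumptions are implied by their counterparts in [1]. There, $\mathcal D$ is the whole domain of the $f_i$. Allowing a smaller set avoids the conflict noted in [6], and Section 5 gives an instance that satisfies all four assumptions. Also, [1] takes the expectation in Assumption 4 over the inner indices only. Averaging over the remaining draws gives our form.

### 4.1 Guarantees

Inequality (2) below is Theorem 4.1 of [1], and (3) is our strengthening.

**Theorem 4.1 (Convergence).** *Let Assumptions 1–4 hold and let $0<4L\eta<1$. Suppose that*

$$
\rho:=\frac{1}{\eta(1-4L\eta)K\gamma}+\frac{4L\eta\,(1+1/s)}{1-4L\eta}<1,
$$

*and put*

$$
\kappa:=\frac1{1-4L\eta}\Big(\frac{2\eta}{s}+\frac\zeta K\Big)\max\{\xi,\xi^2\}\,\frac1{1-\rho}.
$$

*Then, for every $T\ge0$,*

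$$
\mathbb E\,\Delta(\widetilde{\mathbf w}_T)\le\rho^T\Delta(\widetilde{\mathbf w}_0)+\kappa. \tag{2}
$$

*Moreover, for every $T\ge1$,*

$$
\mathbb E\,\Delta(\widetilde{\mathbf w}_T)\le\frac{\xi\zeta}{K}\le\kappa. \tag{3}
$$

Three remarks relate this statement to [1].

(i) The condition $4L\eta<1$ is not a new restriction. It is imposed in the proof in [1] and in the first remark after the theorem there. It is also needed: for $4L\eta>1$ both $\rho$ and $\kappa$ are negative, so (2) fails at $\widetilde{\mathbf w}_0=\mathbf w^\star$.

(ii) Our proof uses neither smoothness nor the update rule in step 2. Thus (2) follows from convexity, the boundedness assumptions and averaging, and it does not by itself show a benefit from variance reduction. Appendix C records a separate bound that does depend on the update rule.

(iii) Our proof also avoids two gaps in the original argument. That argument invokes [2, eq. (8)], which relies on convexity of each $f_i$, a hypothesis absent from Assumptions 1–4. It also uses, for fixed $\widetilde{\mathbf w}_{t-1}$, the estimate

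$$
\mathbb E_{\mathcal S_t}\|\widetilde{\boldsymbol\mu}_t\|^2\le\frac{4L}{s}\Delta(\widetilde{\mathbf w}_{t-1})+\frac2{ns}\sum_{i=1}^n\|\nabla f_i(\mathbf w^\star)\|^2 .
$$

If every $f_i(w)=w^2/2$ and $L=1$, this reads $\widetilde w_{t-1}^2\le 2\widetilde w_{t-1}^2/s$. That is false for $s\ge3$ and $\widetilde w_{t-1}\ne0$.

Theorem 4.2 of [1] gives expected error $\epsilon$ with $O((2K+s)\log(1/\epsilon))$ component gradients, provided $\kappa\le\epsilon/2$. Inequality (3) removes the logarithm, as shown in Appendix A.

**Theorem 4.2 (Complexity).** *In the setting of Theorem 4.1, suppose that $\kappa\le\epsilon$. Then $\mathbb E\,\Delta(\widetilde{\mathbf w}_T)\le\epsilon$ for every $T\ge1$. In particular, $s+2(K-1)$ component gradients suffice.*

### 4.2 Proof of Theorem 4.1

Both $1-4L\eta$ and $1-\rho$ lie in $(0,1)$, so the definition of $\kappa$ gives $\kappa\ge\xi\zeta/K>0$. In particular, (2) holds for $T=0$.

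Let $T\ge1$, and let $\mathbf w_0,\dots,\mathbf w_{K-1}$ be the iterates of epoch $T$. Then

$$
\Delta(\widetilde{\mathbf w}_T)
\;\le\;\nabla F(\widetilde{\mathbf w}_T)^\top(\widetilde{\mathbf w}_T-\mathbf w^\star)
\;\le\;\xi\,\|\widetilde{\mathbf w}_T-\mathbf w^\star\|
\;\le\;\frac\xi K\sum_{j=0}^{K-1}\|\mathbf w_j-\mathbf w^\star\|. \tag{4}
$$

The first step is convexity of $F$. The second is Cauchy–Schwarz, since $\nabla F(\widetilde{\mathbf w}_T)$ is an average of vectors of norm at most $\xi$ by Assumption 3. The third is the triangle inequality, since $\widetilde{\mathbf w}_T$ is the average of the $\mathbf w_j$.

Taking expectations in (4) and using Assumption 4 gives (3). Since $\rho^T\Delta(\widetilde{\mathbf w}_0)\ge0$, inequality (2) follows. ∎

## 5 An example

The following instance shows that the assumptions are consistent and that (3) is tight up to a constant. Take $p=1$, $n=2$ and

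$$
f_1(w)=\tfrac12\big(w-\tfrac12\big)^2,\qquad f_2(w)=\tfrac12\big(w+\tfrac12\big)^2 .
$$

Then $L=\gamma=1$, $w^\star=0$ and $\Delta(w)=w^2/2$. Run Algorithm 1 with $\widetilde w_0=0$, $s=1$, $K>169$ and $\eta=K^{-1/2}$. These choices give $4L\eta<1$ and $\rho=9\eta/(1-4\eta)<1$.

**The assumptions hold.** Let $c_t\in\{\pm\frac12\}$ minimize the component in $\mathcal S_t$. Whichever index $i_k$ is drawn, $v_k=w_{k-1}-c_t$, so

$$
w_k=c_t+(1-\eta)^k(\widetilde w_{t-1}-c_t).
$$

By induction, all iterates and their averages stay in $\mathcal D=[-\frac12,\frac12]$. Assumptions 3 and 4 therefore hold with $\xi=1$ and $\zeta=K/2$.

**Tightness.** Averaging the last display gives $|\widetilde w_t-c_t|\le\frac1K\sum_{k\ge0}(1-\eta)^k=\eta$. Hence, for every $T\ge1$,

$$
\Delta(\widetilde w_T)\ge\tfrac12\big(\tfrac12-\eta\big)^2=\frac{(1-2\eta)^2}{4}\cdot\frac{\xi\zeta}{K}.
$$

Letting $K\to\infty$ shows that $\xi\zeta/K$ in (3) cannot be replaced by $c\,\xi\zeta/K$ for any absolute constant $c<1/4$.

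The example also shows that the term $\zeta/K$, on which our proof relies, cannot be deleted from $\kappa$. Without it, the right side of (2) would tend to $0$ as $K\to\infty$, while the left side tends to $1/8$.

## 6 Conclusions

The convergence theorem for CheapSVRG follows from convexity, Cauchy–Schwarz and the triangle inequality, applied to the last epoch. The same argument covers any method that returns an average of iterates and satisfies Assumptions 3 and 4. Comparing such methods therefore requires a different kind of bound, such as those of [4, 5] or Appendix C.

## A Proof of Theorem 4.2

By (3), $\mathbb E\,\Delta(\widetilde{\mathbf w}_T)\le\kappa\le\epsilon$ for every $T\ge1$, so one epoch is enough. An epoch evaluates $s$ component gradients in step 1 and $2(K-1)$ in step 2. ∎

## B Mini-batches

The mini-batch variant in [1] replaces $\nabla f_{i_k}$ in step 2 by the average gradient over a random set of $q$ indices. The next statement is Theorem B.1 of [1], with its implicit step-size condition written out.

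**Theorem B.1.** *Let Assumptions 1–4 hold for the mini-batch variant and let $0<4L\eta<q$. Suppose that*

$$
\rho_q:=\frac{q}{\eta(q-4L\eta)K\gamma}+\frac{4L\eta\,(s+q)}{(q-4L\eta)s}<1 .
$$

*Then*

$$
\mathbb E\,\Delta(\widetilde{\mathbf w}_T)\le\rho_q^T\Delta(\widetilde{\mathbf w}_0)+\frac q{q-4L\eta}\Big(\frac{2\eta}s+\frac\zeta K\Big)\frac{\max\{\xi,\xi^2\}}{1-\rho_q}.
$$

*Proof.* We have $0<\rho_q<1$, so the first term on the right is nonnegative and the second is at least $\xi\zeta/K$. The case $T=0$ is immediate. For $T\ge1$, the chain (4) still holds because it does not involve step 2. It gives $\mathbb E\,\Delta(\widetilde{\mathbf w}_T)\le\xi\zeta/K$. ∎

## C A bound without Assumption 4

Nothing above depends on this appendix. Shah et al. ask for an analysis without Assumption 4. For convex components, the argument of [2, 3] provides one after a standard modification: the bias is absorbed by the strong convexity term. The resulting error level, of order $1/(\gamma s)$, parallels [5, Theorem 3.7].

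**Theorem C.1.** *Let Assumptions 1–3 hold, let each $f_i$ be convex, and let $0<2L\eta<1$. Then every epoch of Algorithm 1 satisfies*

$$
(1-2L\eta)\,\mathbb E\,\Delta(\widetilde{\mathbf w}_t)\le\Big(\frac1{\eta K\gamma}+2L\eta\Big)\mathbb E\,\Delta(\widetilde{\mathbf w}_{t-1})+\Big(\eta+\frac1{2\gamma}\Big)\frac{\xi^2}{s}.
$$

*Proof.* Put $\psi_i(\mathbf w)=f_i(\mathbf w)-f_i(\mathbf w^\star)-\nabla f_i(\mathbf w^\star)^\top(\mathbf w-\mathbf w^\star)$ and $\mathbf g_i=\nabla\psi_i$. Convexity and Assumption 1 give

$$0\le\psi_i\big(\mathbf w-\mathbf g_i(\mathbf w)/L\big)\le\psi_i(\mathbf w)-\|\mathbf g_i(\mathbf w)\|^2/(2L).$$

Averaging over $i$ yields $\mathbb E_i\|\mathbf g_i(\mathbf w)\|^2\le2L\Delta(\mathbf w)$, which is [2, eq. (8)].

Condition on $\mathbf w_0=\widetilde{\mathbf w}_{t-1}$ and on $\mathcal S_t$, and put $\mathbf e=\widetilde{\boldsymbol\mu}_t-\nabla F(\mathbf w_0)$. Then

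$$\mathbf v_k=\mathbf g_{i_k}(\mathbf w_{k-1})+\big(\mathbf e+\nabla F(\mathbf w_0)-\mathbf g_{i_k}(\mathbf w_0)\big).$$

The second summand has mean $\mathbf e$ and variance at most $2L\Delta(\mathbf w_0)$. Therefore

$$
\mathbb E_{i_k}\|\mathbf v_k\|^2\le4L\Delta(\mathbf w_{k-1})+4L\Delta(\mathbf w_0)+2\|\mathbf e\|^2 .
$$

With $\mathbf d_k=\mathbf w_k-\mathbf w^\star$, Assumption 2 gives

$$
\mathbf d_{k-1}^\top\mathbb E_{i_k}\mathbf v_k\ge\Delta(\mathbf w_{k-1})+\frac\gamma2\|\mathbf d_{k-1}\|^2+\mathbf e^\top\mathbf d_{k-1}\ge\Delta(\mathbf w_{k-1})-\frac{\|\mathbf e\|^2}{2\gamma}.
$$

Expanding $\|\mathbf d_{k-1}-\eta\mathbf v_k\|^2$, we obtain

$$
\mathbb E_{i_k}\|\mathbf d_k\|^2\le\|\mathbf d_{k-1}\|^2-2\eta(1-2L\eta)\Delta(\mathbf w_{k-1})+4L\eta^2\Delta(\mathbf w_0)+2\eta\Big(\eta+\frac1{2\gamma}\Big)\|\mathbf e\|^2 .
$$

Take full expectations and sum over $k=1,\dots,K$, where step $K$ is performed only in the analysis. Use $\|\mathbf d_0\|^2\le2\Delta(\mathbf w_0)/\gamma$ and $\Delta(\widetilde{\mathbf w}_t)\le\frac1K\sum_{j<K}\Delta(\mathbf w_j)$, and divide by $2\eta K$. This gives the claim with $\mathbb E\|\mathbf e\|^2$ in place of $\xi^2/s$.

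Finally, given $\mathbf w_0$, the vectors $\nabla f_i(\mathbf w_0)-\nabla F(\mathbf w_0)$ sum to zero and have mean squared norm at most $\xi^2$. Because they sum to zero, two of them drawn without replacement have nonpositive expected inner product. Since $\mathbf e$ is the average of $s$ such draws, $\mathbb E\|\mathbf e\|^2\le\xi^2/s$. ∎
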